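# True and false activity bursts in the self-excited Ising game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bursts of activity in the low-temperature Ising game on a complete graph, with an exponential spillover kernel, are studied as the number of agents $N$ tends to infinity. Transitions between the metastable equilibria produce bursts, and so do failed attempts. It is shown that in the "excited" mode the burst of a transition has height of order $\log N$ with Gumbel fluctuations, and that the highest true and false bursts form an explicit Poisson process. In particular, the burst of the first transition is the $n$-th highest seen so far with limiting probability $1/(n(n+1))$. The same rank law is proved in a part of the "calm" mode. It fails whenever the ratio $\rho$ of the contraction and expansion rates at the saddle exceeds $2/3$: the first transition is then preceded by exponentially many higher bursts. Sufficiently close to the critical temperature the threshold $\rho=2/3$ is shown to be sharp.

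## 1. Introduction

In a noisy binary choice game with strong conformity, a large population stays near one of two equilibria for a long time and then abruptly switches to the other [1,2]. Antonov, Leonidov and Semenov [3] added a feedback of Hawkes type [4], in which every change of strategy makes all agents more active. In [5] they computed the trajectory of a transition in the infinite time limit. Along it the activity rises as the population approaches the separatrix. It tends to a finite value for "calm" agents and diverges for "excited" ones.

This raises a question. Suppose that one records only the activity, as one might record trading volume without knowing the traders' positions. Does a transition stand out in that record? A single trajectory cannot answer this, because its burst competes with the fluctuations of an exponentially long waiting period. The present paper answers the question in the whole excited mode and in two regions of the calm mode.

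The closest mathematical results concern the time spent near an unstable point. The Gumbel law for the duration of a successful crossing by a diffusion is due to Day [6] and to Cérou, Guyader, Lelièvre and Malrieu [7]. Bakhtin explained it by a Gaussian tail computation [8] and analysed the escape of mean-field Ising dynamics from its unstable point [9]. Lemma 4 and the last step of Proposition 5 adapt these ideas. Failed crossings were studied in [10,11], and [11] also splits them into two paths by reversibility. Boettiger and Hastings [12] stressed that an apparent signal of a noise-induced transition also accompanies other large deviations. Time-averaged activity in the Ising model without feedback was studied in [13]. These works do not give the joint extreme-value law of true and false bursts or the threshold at $\rho=2/3$.

As a by-product, we prove that the ratio of mean transition times proposed in [5] is asymptotically exact in both modes.

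## 2. Model

We use the discrete game of [3,5] in the rescaled units of those papers, and write $\beta$ for $\beta J$. Let $\beta>1$, $\lambda_0>0$ and

$$\omega=\beta-1,\qquad v(x)=\tanh\beta x-x,\qquad a(x)=1-x\tanh\beta x .$$

The mean strategy $m\in\{-1,-1+2/N,\dots,1\}$ jumps by $\pm2/N$ at rate $\lambda N\,[a(m)\pm v(m)]/4$. Each jump raises the activity $\lambda$ by $2/N$. Between jumps, $\dot\lambda=-b(\lambda-\lambda_0)$.

Let $m_0$ be the positive zero of $v$. For $b>1-m_0^2$ the metastable equilibria are $(\pm m_0,\tilde\lambda)$, where $\tilde\lambda=b\lambda_0/(b-1+m_0^2)$. Following [5], we distinguish two modes.

* **Mode 1 (calm agents):** $b>1$. There is a saddle at $m=0$, $\lambda=\lambda_s=b\lambda_0/(b-1)$.
* **Mode 2 (excited agents):** $1-m_0^2<b<1$. There is no saddle, and we set $\lambda_s=\infty$.

In Mode 1 the saddle contracts at rate $b-1$ and expands at rate $\lambda_s\omega$. We put

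$$\rho=\frac{b-1}{\lambda_s\omega}=\frac{(b-1)^2}{b\lambda_0(\beta-1)},\qquad \gamma=\frac{2\rho}{2+\rho}.$$

The game starts at $(-m_N,\tilde\lambda)$, where $m_N$ is a lattice point closest to $m_0$. A *transition* is a passage from one of $\pm m_N$ to the other. Let $t_{\rm P}$ be the mean transition time of the Poisson game, in which $\lambda\equiv\lambda_0$, and put $t_N=t_{\rm P}\lambda_0/\tilde\lambda$.

Fix any level $\lambda_b\in(\tilde\lambda,\lambda_s)$. A *burst* is a maximal time interval on which $\lambda>\lambda_b$. Its *height* is the maximum of $\lambda$ on that interval. It is *true* if $m$ has opposite signs at its two ends, and *false* otherwise. The $i$-th burst has starting time $t_i$, height $H_i$ and label $\sigma_i$, equal to $-1$ if it is true and $+1$ if it is false. The *rank* $R_N$ is one plus the number of bursts that precede the first true burst and are higher than it.

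The proofs use the operational time $u=\int_0^t\lambda\,dt'$. In this time $X(u)=m(t)$ is an autonomous birth–death chain with rates $N(a\pm v)/4$. If $A(u)$ is $2/N$ times its number of jumps, then

$$d\lambda=dA-f(\lambda)\,du,\qquad f(\lambda)=b(1-\lambda_0/\lambda). \tag{1}$$

In Mode 1 the deficit $D=\lambda_s-\lambda$ therefore satisfies

$$dD=du-dA-k(D)\,du,\qquad k(D)=\frac{\kappa D}{1-D/\lambda_s}\ge\kappa D,\qquad \kappa=\rho\omega. \tag{2}$$

## 3. Activity bursts and transitions between metastable equilibria

### 3.1. Limit laws

In Mode 1 the first theorem needs the condition

$$\rho<\tfrac23,\qquad \beta^7\sqrt{\beta-1}\,\max(\rho,1/\lambda_s)\le\varepsilon_0, \tag{3}$$

where $\varepsilon_0>0$ is an absolute constant. The value obtained below is very small and is not optimized.

We convert a height $H$ into a *score* $y$, so that higher bursts have lower scores. In Mode 2,

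$$y=\exp\Big[-\frac{\omega(H-h_N)}{1-b}\Big],\qquad h_N=\frac{1-b}{\omega}\log N+\frac{b\lambda_0}{1-b}\log\log N+h_0 .$$

In Mode 1,

$$y=N\,\big[(\lambda_s-H)_+/d\big]^{1/\gamma}.$$

**Theorem 1.** *Assume Mode 2, or Mode 1 with (3). For a suitable constant $h_0$, respectively $d>0$, depending only on $\beta,b,\lambda_0$, the point process $(t_i/t_N,\,y_i,\,\sigma_i)$ converges in law, in the vague topology on $[0,\infty)^2\times\{\pm1\}$, to the Poisson process with intensity*

$$e^{\sigma y}\,dt\,dy .$$

*The score of the first true burst converges to a standard exponential variable, and*

$$\mathbb P(R_N=n)\to\frac1{n(n+1)},\qquad n=1,2,\dots$$

Thus in Mode 2 the divergence found in [5] is cut off at $h_N+\frac{1-b}{\omega}G$, where $G$ is a standard Gumbel variable.

The theorem also describes an alarm that sounds whenever a burst has score below $y$. In the limiting process it catches a fraction $r=1-e^{-y}$ of the transitions, and produces

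$$e^y-1=\frac r{1-r}$$

false alarms per transition. No parameter of the game enters this relation.

**Theorem 2.** *Assume Mode 1 with $\rho>2/3$. The height of the first true burst converges in probability to $\lambda_s$. There is $c>0$ such that, with probability tending to one, this burst is preceded by at least $e^{cN}$ false bursts higher than $\lambda_s+c$.*

For any $\beta$ and $\lambda_0$, condition (3) holds when $b>1$ is close enough to $1$. So the rank law always extends past the boundary between the modes. Since $\lambda_s>\lambda_0$, for fixed $\lambda_0$ and $\beta$ close enough to $1$ condition (3) reduces to $\rho<2/3$. In that range the two behaviors are separated exactly by the curve

$$3(b-1)^2=2b\lambda_0(\beta-1),\qquad b>1. \tag{4}$$

### 3.2. Cycles and dips

From now on time is operational unless stated otherwise. "W.h.p." means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may change from line to line. For a process $Y$ and a time interval $I$, we write $Y(I)$ for the increment over $I$. Levels of $X$ are rounded to the lattice without comment. All levels used are at least of order $N^{-1/2}$, so rounding does not affect the estimates.

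Put $W=\log^2N$ and $\eta=\frac12\sqrt{\omega/\beta^3}<\frac15$. Define $U$ by $U(0)=0$ and $U'(x)=\operatorname{artanh}x-\beta x$. Taylor bounds give $\Delta:=-U(m_0)\le3\omega^2/4$. They also show that on $[0,\eta]$ the function $v$ is increasing and

$$\omega x\Big(1-\frac{x^2}{12\eta^2}\Big)\le v(x)\le\omega x,\qquad 0.9\,\omega x\le-U'(x)\le\omega x,\qquad 1-a(x)\ge x^2. \tag{5}$$

**Lemma 1.** *Let $F$ be nondecreasing. Suppose that $x(I)\le\int_I(j-F(x))\,du+\delta$ for all intervals $I\subset[u_0,u_1]$. If $\bar x'\ge j-F(\bar x)$ and $\bar x(u_0)\ge x(u_0)$, then $x\le\bar x+\delta$ on $[u_0,u_1]$. The analogous lower bound also holds.*

*Proof.* Given $u$, let $s=\sup\{w\le u:x(w)\le\bar x(w)\}$. On $(s,u]$ we have $F(x)\ge F(\bar x)$. Apply the hypothesis to $(w,u]$, with $w\to s$ through the set defining $s$. ∎

The martingales $M=X-X(0)-\int v(X)\,du$ and $Q=A-\int a(X)\,du$ both have predictable variation $\frac2N\int a(X)\,du$. By Doob's inequality, w.h.p.

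$$\sup_{u\le3W}\big(|M(u)|+|Q(u)|\big)\le W/\sqrt N. \tag{6}$$

**Lemma 2.** *Let $Y$ be a compensated sum of jumps of size at most $2/N$, made at the jumps of $X$. For $0<\xi\le1$ and $\delta>0$,*

$$\mathbb P\big(\exists u:\ Y(u)>\xi u+\delta\big)\le e^{-N\xi\delta/2}.$$

*The probability that $Y(I)>\xi|I|+\delta$ for some $I$ starting before time $V\ge1$ is at most $CNVe^{-N\xi\delta/2}$.*

*Proof.* The jump rate is at most $N/2$, and $e^x-1-x\le x^2$ for $|x|\le1$. Hence $\exp[N\xi(Y(u)-\xi u)/2]$ is a supermartingale, which gives the first bound. For the second, restart the first bound at every jump time and every multiple of $1/N$ up to time $V+1$. The expected number of these times is $O(NV)$, and $Y$ moves by $O(1/N)$ from one to the next. ∎

The chain is reversible with respect to

$$\pi(x)\propto\binom{N}{N(1+x)/2}e^{N\beta x^2/2}\cosh\beta x .$$

Let $\mathcal R(x,x')$ be its effective resistance between $x$ and $x'$ [14]. By Stirling's formula, on compact subsets of $(-1,1)$ the resistance of the edge at $x$ is asymptotically proportional to $e^{NU(x)}$ times a positive continuous function.

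Cut the path into *cycles* at its successive arrivals in $\{\pm m_N\}$. Once reflected so as to start at $+m_N$, the cycles are independent and identically distributed. Let $p_N=e^{-N\Delta+o(N)}$ be the probability that a cycle is a transition. The probability $p_N(z)$ that it reaches $z\in(0,m_N)$ satisfies

$$p_N(z)/p_N=\mathcal R(-m_N,m_N)/\mathcal R(z,m_N). \tag{7}$$

On $[0,1]$ the function $U$ is monotone on each side of $m_0$. The birth–death formula for hitting times, applied to $|X|$, therefore bounds the mean time to reach $\{\pm m_N\}$ from any state by a power of $N$. So the second moment of the cycle length is polynomially bounded, while its mean is at least $2/N$.

Fix $L>0$ and call the first $\lfloor L/p_N\rfloor$ cycles the *horizon*. By Chebyshev's inequality and Wald's identity, the horizon lasts $(L+o_{\mathbb P}(1))\Theta_N$, where $\Theta_N=\lambda_0t_{\rm P}=e^{N\Delta+o(N)}$. In particular, w.h.p. it is much shorter than $e^{N\omega^2}$.

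A *dip* is an excursion of $X$ inside $(-\eta,\eta)$ that reaches $[-\eta/2,\eta/2]$. The mean time spent at a site during a cycle is proportional to $\pi$. Hence, for $z\le\eta/2$, the mean number of dips on the horizon that reach $[-z,z]$ is at most

$$L\,\mathcal R(-m_N,m_N)/\mathcal R(z,\eta)\le CL\,e^{N\omega z^2}. \tag{8}$$

For the last inequality, keep only the edges in $[z,z+(N\omega)^{-1/2}]$ and use (5).

Dips are well separated. More precisely, the following holds w.h.p.

> **(S)** $|X|>\eta/2$ until time $3W$. After each dip on the horizon, $|X|>\eta/2$ for a time $W$ and also until the end of the cycle.

To see this, use the resistance formula and the bound $\mathbb P_x(X(u)=x')\le\pi(x')/\pi(x)$. The first assertion fails with exponentially small probability. After a given dip, the second fails with probability at most $N^Ce^{-N[U(\eta/2)-U(\eta)]}\le N^Ce^{-N\omega\eta^2/3}$. By (8), the mean number of dips is at most $CLe^{N\omega\eta^2/4}$.

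Fix a large $K$ and put $z_*=K/\sqrt{N\omega}$. A cycle or dip is *deep* if it reaches $[-z_*,z_*]$. Other dips are *shallow*. Let $\bar\Phi$ be the standard normal tail. By (7),

$$p_N(z_*)/p_N\to1/\bar\Phi(K). \tag{9}$$

So the mean number of deep cycles on the horizon is bounded. A statement that holds w.h.p. for one deep cycle therefore holds w.h.p. for all of them.

**Time reversal.** Condition a dip from $+\eta$ to reach $z\in[z_*,\eta/2]$, and put the time origin at its first arrival there. The future is the chain started at $z$, and the past is independent of it. By reversibility, the past of the dip, read backwards, has the following law. Run an auxiliary chain from $z$, conditioned to reach $\eta$ before $z/2$, stop it at $\eta$, and discard the part before its last jump out of $z$. The conditioning event has probability at least $1-Ce^{-cK^2}\ge\frac12$.

The same description applies to the first arrival of a cycle at $z$. Further in the past, $|X|$ read backwards is then a free chain from $\eta$, conditioned on the event of probability $1-o(1)$ that it reaches $m_N$ before $z$. For this description we extend the sequence of cycles to negative indices. By (S), the extension w.h.p. plays no role below.

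### 3.3. Passage near the separatrix

**Lemma 3.** *Start at $z\in[z_*,\eta/2]$ and let $\tau$ be the exit time from $(z/2,\eta)$. Put $c_0=e^{-78}$. With probability at least $1-e^{-2N\omega z^2}$,*

$$X(u)\ge c_0ze^{\omega u}\quad\text{for all }u\le\tau .$$

*Proof.* By Lemma 2, with the stated probability $M(u)\ge-16z-\omega zu/4$ for all $u$. Then $X\ge Y$, where

$$Y(u)=-15z+\int_0^u\big(v(X)-\omega z/4\big)\,dw .$$

Before $\tau$ we have $Y'\ge v(\max(Y,z/2))-\omega z/4\ge5\omega z/24$. So $Y<z$ is possible only for $u\le77/\omega$, and for such $u$ the claim follows from $X\ge z/2$.

Once $Y\ge z$, (5) gives $Y'\ge\omega Y\big(1-\frac{Y^2}{12\eta^2}-\frac z{4Y}\big)$. Using $(1-t)^{-1}\le1+3t/2$ for $0\le t\le1/3$, we find that $Y$ goes from $z$ to $x\le\eta$ in time at most $(\log(x/z)+1)/\omega$. Hence $\omega u\le78+\log(Y(u)/z)$. ∎

Let $\varphi$ be the solution of $\varphi'=v(\varphi)$ with $\varphi(u)\sim e^{\omega u}$ as $u\to-\infty$. It increases to $m_0$ and satisfies $\varphi(u)\le e^{\omega u}$. Define $u_\eta$ by $\varphi(u_\eta)=\eta$.

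**Lemma 4.** *Start at $z_*$, let $\tau$ be the first arrival at $\pm\eta$, and put*

$$B=\operatorname{sgn}X(\tau)\,\sqrt{N\omega}\;e^{-\omega(\tau-u_\eta)}.$$

*Then $B$ converges in law to $K+Z$, with $Z$ standard normal, and w.h.p.*

$$\sup_{u\le3W}\big|X(u)-\operatorname{sgn}(B)\,\varphi(u-\tau+u_\eta)\big|\le CW/\sqrt N .$$

*Proof.* Let $\psi$ solve $\psi'=v(\psi)$ and agree with $X$ at time $\tau\wedge3W$. Before that time both paths lie in $[-\eta,\eta]$, where $v$ increases. Lemma 1 in reversed time and (6) give $|X-\psi|\le2W/\sqrt N$ there. After $\tau$, use Gronwall's inequality for a bounded time, until $\psi$ is well inside a neighborhood of $\pm m_0$ on which $v$ decreases. Then use Lemma 1 again. Thus $|X-\psi|\le CW/\sqrt N$ on $[0,3W]$.

Since $xv(x)\le\omega x^2$, we have $\mathbb EX(u)^2=O(e^{2\omega u}/N)$. Also $|v(x)-\omega x|\le Cx^2$. At time $u_1=(\log N)/(4\omega)$, variation of constants gives

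$$\sqrt{N\omega}\,e^{-\omega u_1}X(u_1)=K+\sqrt{N\omega}\int_0^{u_1}e^{-\omega u}\,dM+O_{\mathbb P}(N^{-1/4}).$$

The martingale term has vanishing jumps and predictable variation tending to $1$. It converges to $Z$ by the martingale central limit theorem [15].

So $X(u_1)$ is of exact order $N^{-1/4}$, and $\psi(u_1)/X(u_1)\to1$ in probability. Hence $|\psi|$ reaches $\eta$ in time $O(\log N)$, which forces $\tau<3W$. Finally, $B=(1+o_{\mathbb P}(1))\sqrt{N\omega}\,e^{-\omega u_1}\psi(u_1)$. ∎

For a deep cycle, put the origin at its first arrival at $z_*$, and let the surrounding dip occupy $[-\tau^-,\tau^+]$. Define $B^+$ and $B^->0$ from the future and the reversed past as in Lemma 4. They are independent. The *mark* of the cycle is

$$s=B^-B^+=\sigma N\omega\,e^{-2\omega T},\qquad T=\tfrac12(\tau^++\tau^-)-u_\eta, \tag{10}$$

where $\sigma=-1$ if the dip crosses to the other side and $\sigma=+1$ otherwise.

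**Proposition 5.** *For fixed $K$, the variables $\log|B^\pm|$ are tight. For every bounded interval $\mathcal I$,*

$$\lim_{K\to\infty}\limsup_{N\to\infty}\Big|\frac{\mathbb P(\text{a cycle is deep and }s\in\mathcal I)}{p_N}-\int_{\mathcal I}e^x\,dx\Big|=0 .$$

*Proof.* We have $B^-=B'e^{\omega\varsigma}$, where $B'$ belongs to the auxiliary chain and $\varsigma$ is the discarded time. For the unconditioned chain and any fixed $u$, the computation in Lemma 4 gives

$$\sqrt{N\omega}\,X(u)\Rightarrow Ke^{\omega u}+\sqrt{e^{2\omega u}-1}\,Z .$$

From $x/\sqrt{N\omega}$ with $x>K$, the probability of reaching $z_*$ before $\eta$ tends to $\bar\Phi(x)/\bar\Phi(K)$. The conditioned chain stays positive, and the conditioning at most doubles probabilities. Taking $u$ large shows that $\varsigma$ is tight for fixed $K$, which with Lemma 4 gives the first claim. Taking $u$ small and then $K$ large shows that $\varsigma\to0$ in probability in the iterated limit. Therefore $\theta=K/B^-$ tends to $1$ in that limit.

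Lemma 3 also gives $\mathbb P(\theta>C)\le2e^{-2K^2}$, with $C$ independent of $K$.

The convergence of $B^+$ is uniform over intervals. By independence and (9), the ratio in the statement equals

$$\frac{e^{-K^2/2}}{\sqrt{2\pi}\,K\bar\Phi(K)}\;\mathbb E\int_{\theta\mathcal I}e^{x-x^2/(2K^2)}\,dx+o(1).$$

The prefactor tends to $1$ as $K\to\infty$. The event $\theta>C$ contributes at most $2e^{-2K^2}/\bar\Phi(K)\to0$. On its complement bounded convergence applies. ∎

### 3.4. Activity away from deep dips

Shallow dips are exponentially more numerous than transitions, so their contribution needs sharp bounds. In this subsection $c$ and $C$ do not depend on $K$ or $L$.

First consider any point of Mode 1. Lemma 2 with $V=e^{N\omega^2}$, $\xi<b-1$ and large $\delta$ gives $A(I)\le(1+\xi)|I|+\delta$ on the horizon. Since $f(\infty)=b$, Lemma 1 shows that w.h.p.

$$\lambda\le C\quad\text{on the horizon in Mode 1.} \tag{11}$$

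Call $[-W,2W]$, measured from the origin of a deep cycle, the *window* of that cycle. In Mode 2 let $\ell$ solve $\ell'=1-f(\ell)$ with $\ell(0)=\lambda_0$, so that $1-b\le\ell'\le1$.

**Proposition 6.** *Under the hypotheses of Theorem 1, the following holds with probability at least $1-CLe^{-K^2}-o(1)$. On the horizon $\lambda\le C\log N$, and outside the windows*

$$\lambda\le\ell(\omega^{-1}\log N)-c\log K+C\quad\text{(Mode 2)},\qquad \lambda\le\lambda_s-c\,(K^2/N)^{\gamma}\quad\text{(Mode 1)}.$$

*Proof.* **Step 1: between dips.** We find $\bar a$, $\delta_1$ and $\lambda_1\ge\tilde\lambda$ with $f(\lambda_1)>\bar a$ such that w.h.p. $A(I)\le\bar a|I|+\delta_1$ whenever $I$ starts before $e^{N\omega^2}$ and $|X|\ge\eta/2$ on $I$. On any such interval $[u_0,u]$, Lemma 1 then gives

$$\lambda(u)\le\max\{\lambda_1,\ \lambda(u_0)-c(u-u_0)\}+\delta_1. \tag{12}$$

In Mode 2, note that for every $\epsilon>0$ we have $a\le1-m_0^2+\epsilon+C_\epsilon v^2$ on $\eta/2\le|x|\le1$. The generator maps a primitive of $v$ to $v^2+O(1/N)$. Lemma 2, applied to the associated martingale with small $\xi$ and large $\delta$, gives $\int_Iv(X)^2du\le2\xi|I|+C_\xi$. In the same way $Q(I)\le\xi|I|+C_\xi$. Choosing $\epsilon$ and then $\xi$ small gives $\bar a<b$, and any large $\lambda_1$ will do.

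In Mode 1, put $\hat D=50c_0^{-2}\beta^4\sqrt\omega$ and $\varepsilon_0=c_0^2/12800$. Then (3) implies

$$4\hat D\le\lambda_s,\qquad 64\kappa\hat D\le\eta^2. \tag{13}$$

Apply Lemma 2 to $Q$ with $\xi=\eta^2/8$ and $\delta_1=128\beta^3\omega\le\hat D$, for which $\xi\delta_1/2=2\omega^2$. Since $a\le1-\eta^2/4$ on $|x|\ge\eta/2$, we may take $\bar a=1-\eta^2/8$. We take $\lambda_1=\lambda_s-2\hat D$, for which $f(\lambda_1)=1-k(2\hat D)\ge1-\eta^2/16$.

**Step 2: regular dips.** For $z=2^{-i}\eta$ with $i\ge1$, say that a dip has *class* $z$ if $|X|$ reaches $z$ but not $z/2$. Every shallow dip has a class $z>z_*$. Put the origin at its first arrival at level $z$, and set

$$\zeta=c_0z/\eta=e^{-\omega S},\qquad \xi_0=\eta^3,\qquad \delta_0=\frac{12\,\omega}{c_0^2\eta}.$$

Let $g=3/4$ in Mode 2 and $g=\max(3/4,2\gamma)$ in Mode 1. Since $\rho<2/3$ in the latter case, $g<1$. Call the dip *regular* if

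1. $|X(u)|\ge\eta e^{\omega(|u|-S)}$ throughout the dip, so that the dip lies in $[-S,S]$;
2. $Q(I)\le\zeta^g(\xi_0|I|+\delta_0)$ for all $I$ between its start and a time $W$ after its end.

Apply Lemmas 2 and 3 to the future and to the auxiliary chain, with $\delta_0/2$ on each side. Both bounds survive the discarding of an initial segment. Given that a dip reaches $z$, the probability that it has class $z$ and is irregular is therefore at most

$$3e^{-2N\omega z^2}+CNW\exp\big(-3N\omega z^2\zeta^{2g-2}\big)\le4e^{-2N\omega z^2}$$

for large $N$. The inequality holds because $\zeta\le1$ and $Nz^2\zeta^{2g-2}\ge cN^{1-g}$. Multiply by (8) and sum over the classes. All shallow dips on the horizon are regular, except with probability $CLe^{-K^2}$.

**Step 3: activity in a regular dip.** Assume (S) and (12). Suppose that $\lambda\le\lambda_1+\delta_1$ when a regular dip first reaches level $\eta/2$. We bound $\lambda$ from that moment until a time $W$ after the dip.

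In Mode 2, $\zeta^gS$ is bounded, so $A(I)\le|I|+C$ inside the dip. Lemma 1 and (12) give $\lambda\le\ell(2S)+C$. Since $2\omega S\le\log N-2\log K+C$, this is the required bound.

In Mode 1, put $u_*=\frac{2-\rho}{2+\rho}S$, so that

$$e^{-\kappa(S+u_*)}=e^{2\omega(u_*-S)}=\zeta^{2\gamma}.$$

Let $E'=-k(E)$ with $E(-S)=\hat D$. The quantity $\log E-E/\lambda_s$ decreases at rate $\kappa$, so (13) gives $\frac34\hat D\zeta^{2\gamma}\le E(u_*)\le\hat D\zeta^{2\gamma}$. For $-S\le u\le u_*$ put

$$\chi(u)=\xi_0\zeta^g\,\frac{1-e^{-\kappa(u+S)}}\kappa\le\xi_0\zeta^g\min(1/\kappa,2S)\le\frac{4\xi_0}\omega\zeta^{2\gamma}\le\eta\zeta^{2\gamma}.$$

For the middle inequality, use $1/\kappa$ if $\rho\ge2/7$. Otherwise $g-2\gamma\ge1/4$, and $2S\zeta^{1/4}\le8/(e\omega)$.

Let $\underline D(u)=(E-\chi)(u\wedge u_*)$, which is positive. We claim that

$$\underline D'\le1-a(X)-\xi_0\zeta^g-k(\underline D).$$

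Before $u_*$ this follows from $a\le1$ and $k'\ge\kappa$ on $[0,\lambda_s)$. After $u_*$, regularity and (S) give $1-a(X)\ge\eta^2\zeta^{2\gamma}/4$, while (13) gives

$$\xi_0\zeta^g+k(\underline D)\le(\eta^3+2\kappa\hat D)\zeta^{2\gamma}<\eta^2\zeta^{2\gamma}/4 .$$

This proves the claim. Initially $D\ge\hat D\ge\underline D$. By (2) and Lemma 1,

$$D\ge\underline D-\delta_0\zeta^g\ge\big(\tfrac34\hat D-\eta-\delta_0\big)\zeta^{2\gamma}\ge\tfrac14\hat D\zeta^{2\gamma}\ge c\,(K^2/N)^\gamma .$$

**Step 4: induction over the dips.** By Proposition 5 and (6), w.h.p. every deep dip lasts at most $(2/\omega)\log N$ and raises $\lambda$ by at most $C\log N$. So any dip that reaches level $\eta/2$ with $\lambda\le\lambda_1+\delta_1$ ends with $\lambda\le C\log N$. By (S) and (12), the bound $\lambda\le\lambda_1+\delta_1$ is restored a time $W$ later, and it persists until the next dip reaches level $\eta/2$. It also holds before the first dip. This completes the proof. ∎

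### 3.5. Activity during a deep dip

Let $\ell_T\ge\lambda_0$ be the bounded solution on $\mathbb R$ of

$$\ell_T'=a\big(\varphi(|u|-T)\big)-f(\ell_T),$$

and put $h(T)=\max\ell_T$. This solution tends to $\tilde\lambda$ at both ends. It is unimodal, because $\ell_T'\exp\int_0^uf'(\ell_T)$ increases from $0$ on $u<0$ and decreases on $u>0$.

In Mode 1 let $D_T=\lambda_s-\ell_T>0$. We have $k(D)\ge\kappa D$ and $1-a(\varphi(w))\le\beta e^{2\omega w}$. Hence, for any positive $\rho'\le\rho$ with $\rho'<2$,

$$D_T(u)\le C\big(e^{-\rho'\omega(T+u)}+e^{2\omega(u-T)}\big),\qquad u\ge-T. \tag{14}$$

**Lemma 7.** *As $T\to\infty$, in Mode 2*

$$h(T)=\ell(2T)+\mathrm{const}+o(1)=2(1-b)T+\frac{b\lambda_0}{1-b}\log T+\mathrm{const}+o(1).$$

*In Mode 1 with $\rho<2/3$, $\lambda_s-h(T)\sim d_0e^{-2\gamma\omega T}$ for some $d_0>0$.*

*Proof.* On $u\le0$, $\ell_T$ is a function of $u+T$ alone.

In Mode 2, let $\Lambda$ be the inverse function of $\ell$. Its derivative $1/(1-f)$ is bounded and tends to $1/(1-b)$. We have

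$$\frac d{du}\Lambda(\ell_T)=1-(1-a)\Lambda'(\ell_T),$$

and $1-a(\varphi(w))$ is integrable at $-\infty$. It follows that $\Lambda(\ell_T(0))=T+C_1+o(1)$ for some real $C_1$. Then, locally uniformly in $w$,

$$\Lambda(\ell_T(T+w))=2T+C_1+w-\frac1{1-b}\int_{-\infty}^w\big(1-a(\varphi)\big)+o(1).$$

The right side has a strict maximum where $a(\varphi(w))=b$. By unimodality, $\Lambda(h(T))=2T+\mathrm{const}+o(1)$. Integrating $1/(1-f)$ gives

$$\Lambda(\lambda)=\frac\lambda{1-b}-\frac{b\lambda_0}{(1-b)^2}\log\lambda+\mathrm{const}+o(1),$$

and both formulas follow.

In Mode 1, write $k(D_T)=(\kappa+O(D_T))D_T$ and use (14) with $\rho'=\rho$. The integral of $D_T$ over $[-T,0]$ has a finite limit, and its integral over $[0,\alpha T]$ tends to zero for any $\alpha<1$. Variation of constants gives $D_T(0)\sim d_1e^{-\kappa T}$ with $d_1>0$. It then gives, uniformly on $[0,\alpha T]$,

$$D_T(u)\sim d_1e^{-\kappa(T+u)}+\frac\beta{2\omega+\kappa}e^{2\omega(u-T)}.$$

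The right side is minimal at $u=\frac{2-\rho}{2+\rho}T+O(1)$, where it is a constant multiple of $e^{-2\gamma\omega T}$. Take $\alpha$ close to $1$ and use unimodality. ∎

**Lemma 8.** *Assume Mode 1 or Mode 2. W.h.p. each window on the horizon contains one burst of height*

$$h(T)+O(W^2/\sqrt N),$$

*with $T$ as in (10). This burst is true exactly when the dip crosses. The other bursts meeting the window have height $\lambda_b+o(1)$. There are no other true bursts on the horizon.*

*Proof.* By (11), or by Proposition 6 with $K$ arbitrarily large, w.h.p. $\lambda\le C\log N$ on the horizon.

Put $u_c=(\tau^+-\tau^-)/2$, which is tight by Proposition 5. Lemma 4, applied in both time directions, gives

$$\big||X(u)|-\varphi(|u-u_c|-T)\big|\le CW/\sqrt N,\qquad |u|\le2W .$$

Between $0$ and $u_c$ we have used that both branches of the profile are $O_{\mathbb P}(N^{-1/2})$.

By (6) and Lemma 1, $\lambda$ stays within $CW^2/\sqrt N$ of the solution of the equation for $\ell_T(\cdot-u_c)$ that starts from $\lambda(-2W)$. That solution enters a bounded set in time $O(\log N)$. It then approaches $\ell_T(\cdot-u_c)$ exponentially fast, since $f'>0$, and the distance never increases. So, throughout the window,

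$$|\lambda(u)-\ell_T(u-u_c)|\le CW^2/\sqrt N .$$

The profile is unimodal and is close to $\tilde\lambda$ at both ends of the window. This gives the statements about heights.

Since $f(\lambda_b)<1=a(0)$, there is a constant $V$ such that $\ell_T>\lambda_b+c$ on $[-T+V,T-V]$. The high burst thus covers this interval, shifted by $u_c$. In the rest of the window $|X|$ is bounded away from zero, so this burst is true exactly when the dip crosses. Outside the windows $X$ does not change sign. ∎

By (S), true bursts on the horizon therefore correspond w.h.p. one-to-one to transitions.

### 3.6. Proof of Theorem 1

We first return to real time. This step holds in all of Modes 1 and 2. Integrating (1) gives the exact identity

$$b\lambda_0t=bu-A(u)+\lambda(u)-\lambda(0).$$

The bound $\mathbb P(X(u)=x)\le\pi(x)/\pi(m_N)$ shows that $|X(u)|\to m_0$ in probability, uniformly in $u$. Hence $A(u)/u\to1-m_0^2$ on the scale $\Theta_N$. Since $\lambda\le C\log N$, we obtain $t/u\to1/\tilde\lambda$. So the horizon ends at real time $(L+o_{\mathbb P}(1))t_N$. By monotonicity this holds locally uniformly in $L$. The duration of a window is negligible on this scale.

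Now assume the hypotheses of Theorem 1. By (10) and Lemmas 7 and 8, we can choose $h_0$ or $d$ so that the high burst of a deep cycle satisfies

$$\sigma y=s\,(1+o_{\mathbb P}(1)).$$

In Mode 1 this uses $W^2/\sqrt N=o(N^{-\gamma})$, which is again the condition $\rho<2/3$. By Proposition 6 and Lemma 8, all other bursts on the horizon have scores above a bound that tends to infinity with $K$, except with probability $CLe^{-K^2}+o(1)$.

The cycles are independent, and each carries at most one mark. Let $N\to\infty$ and then $K\to\infty$. Proposition 5 and the Poisson limit for rare independent events show that the counts in disjoint bounded rectangles of the $(t,s)$ plane converge to independent Poisson variables, with intensity $e^s\,dt\,ds$. This is the first assertion.

The number of transitions on the horizon is asymptotically Poisson with mean $L$. This equals the total limiting mass of true bursts, so none of their scores escape to infinity. In the limit, the time $t$ and the score $y$ of the first true burst are therefore independent standard exponential variables.

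Given $t$ and $y$, the number of earlier bursts with a lower score is Poisson with mean $t(e^y-1)$. Averaging over $t$ gives a geometric law with parameter $e^{-y}$. Hence

$$\mathbb P(R_N=n)\to\int_0^\infty e^{-2y}(1-e^{-y})^{n-1}\,dy=\frac1{n(n+1)}.\qquad∎$$

**Remark.** The operational time of the first transition, divided by $\Theta_N$, has mean one and converges to a standard exponential variable. It is therefore uniformly integrable. Since $t\le u/\lambda_0$, the first step above gives, for the mean transition time $t_{\rm H}$ of the game with spillover,

$$\frac{t_{\rm P}}{t_{\rm H}}\to\frac b{b-1+m_0^2}$$

throughout Modes 1 and 2. This is the formula proposed in [5].

### 3.7. Proof of Theorem 2

By (14), $h(T)\to\lambda_s$ as $T\to\infty$. Apply Lemma 8 with $K$ fixed and $L$ arbitrarily large. The height of the first true burst tends to $\lambda_s$, and by (9) this burst w.h.p. begins after the first $1/(Np_N)$ cycles. We find many higher bursts among those cycles.

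Put $\rho'=\min(\rho,1)$. Since $\rho'>2/3$, we can choose $\alpha$ with $1/\rho'-1<\alpha<1/2$. Let $z=\varphi(-T)$, $u_*=\alpha T$ and $\epsilon=\sqrt\omega\,z/2$. As $T\to\infty$, (14) gives

$$D_T(u_*)=o(z),\qquad 1-a\big(\varphi(u_*+2-T)\big)=o(z). \tag{15}$$

Fix a large $T$, independent of $N$. By (5) and (7), a cycle reaches $z$ with probability at least $p_Ne^{0.4N\omega z^2}$ for large $N$. Condition on this event and put the origin at the first arrival at $z$.

By time reversal and the law of large numbers for density-dependent chains [15], on any fixed interval $[-V,u_*]$ the path $X$ converges uniformly in probability to $\varphi(|u|-T)$, and the increments of $Q$ tend to zero. Since $\varphi<m_0$, this interval lies inside the cycle. Take $V$ large and require both approximations to hold with a small fixed tolerance. On the event (11), Lemma 1 and the contraction of (1) then give

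$$\lambda(-V/2)<\lambda_b,\qquad D(u_*)\le2D_T(u_*). \tag{16}$$

Next, for a small fixed $\delta>0$, require that $X$ stay in $(0,\eta)$ during $[u_*,u_*+1]$ and that

$$A(I)\ge(1+\epsilon/2)|I|-\delta\qquad\text{for all }I\subset[u_*,u_*+1]. \tag{17}$$

Suppose that all rates are multiplied by $1+\epsilon$ during this unit of time. By (15) and the law of large numbers, the requirement then holds w.h.p. The relative entropy of this change of measure is at most

$$\tfrac N2\big[(1+\epsilon)\log(1+\epsilon)-\epsilon\big]\le N\epsilon^2/4 .$$

By the entropy inequality, under the original law the requirement has conditional probability at least $e^{-N\epsilon^2/2}=e^{-N\omega z^2/8}$ for large $N$.

Call a cycle *good* if it meets all these requirements. This property depends only on the path of $X$ in that cycle. In a good cycle, (2), (16), (17) and Lemma 1 give

$$D(u_*+1)\le2D_T(u_*)-\frac\epsilon2\,\frac{1-e^{-\kappa}}\kappa+\delta<-c,$$

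provided that $T$ was chosen large and $\delta$ small. By (16), each good cycle thus starts its own burst, of height above $\lambda_s+c$.

Cycles are good independently, each with probability at least $p_Ne^{N\omega z^2/4}$. The number of good cycles among the first $\lfloor1/(Np_N)\rfloor$ is binomial with exponentially large mean. It therefore exceeds $e^{cN}$ w.h.p. for some $c>0$. ∎

## 4. Conclusions

We have compared the activity burst of a transition with all the bursts that precede it. For excited agents it is a record with limiting probability $1/2$, and its rank has a limit law free of parameters. The same holds for calm agents under condition (3). For calm agents with $\rho>2/3$ it is outranked by exponentially many false bursts.

The threshold comes from a comparison of two scales. Under (3), a transition brings the activity within a distance of order $N^{-2\rho/(2+\rho)}$ of its saddle value. The randomness in the number of flips moves the activity by $N^{-1/2}$. These scales meet at $\rho=2/3$.

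We have not treated the lines $b=1$ and $\rho=2/3$, or the part of Mode 1 where $\rho<2/3$ but the second inequality in (3) fails. In that part, fluctuations far from the saddle may reach $\lambda_s$ more often than transitions do. So (4) is established as the exact boundary only near the critical temperature.
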